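\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact Gaussian particles and a central limit theorem in total variation for the nonlinear filtering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian mixture approximations of the nonlinear filter are usually made consistent by shrinking the variances as the number $n$ of components grows. We show that no shrinking is needed. For a smooth uniformly elliptic signal in any dimension, we construct a jump process of weights, means and variances whose weighted Gaussian measure is exactly unbiased for the unnormalised filter. The weights are positive, and high inverse moments of the variances are bounded independently of $n$. The resulting approximation has expected cost $O(n)$ and satisfies a central limit theorem at rate $\sqrt n$ in total variation and in Sobolev norms. The construction also shows that every such signal is exactly Gaussian conditionally on a locally finite sequence of noisy measurements. In general, neither the jumps nor the occasional small variances can be avoided.
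\end{abstract}

\section{Introduction}

In stochastic filtering, a diffusion $X$, called the \emph{signal}, has to be estimated from a noisy \emph{observation} process $Y$. The object to be computed is the law $\pi_t$ of $X_t$ given the path of $Y$ up to time $t$. Since the work of Alspach and Sorenson \cite{AS} it has been common to approximate $\pi_t$ by a mixture
$$\sum_{j=1}^n\bar a_j(t)\,\Gamma_{v_j(t),\omega_j(t)}$$
of Gaussian measures with weights $\bar a_j$, means $v_j$ and variances $\omega_j$. Unlike a cloud of point masses, such a mixture has a density, and it can absorb a linear measurement exactly by the Kalman formulae.

Crisan and Li \cite{CL1,CL2} gave a rigorous version of this method, in which the weights, means and variances solve stochastic differential equations. Their particles have a bias proportional to the variance, and they take variances of order $n^{-1/2}$ to reach the Monte Carlo rate. Their central limit theorem \cite{CL2} concerns smooth test functions, and the bias survives in its limit. The recent Gaussian sum filter of \cite{TE} also chooses its covariances by balancing bias against sampling error. Mixture Kalman filters \cite{ChenLiu} avoid this bias, but only for models which come with a conditionally Gaussian structure.

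Convergence in total variation has been proved for particle filters smoothed by a kernel of vanishing width \cite{LO,CM}. For a nonnegative kernel, the usual balance of bias and variance gives the rate $n^{-2/(d+4)}$ in dimension $d$; see \cite{DP} for a lower bound when $d=1$. K\"unsch \cite{Kunsch} smooths with the transition density instead, which must then be known. Unbiased methods for diffusions include random-weight particle filters \cite{FPRS}, the parametrix method \cite{BK}, whose weights are signed, and exact simulation, now available for general elliptic diffusions \cite{BJL}. None of these produces a positive mixture of nondegenerate Gaussian measures.

This leaves a question that we have not found in the literature. Is the bias of a Gaussian particle forced by its width, or only by the rule that moves it? We show that it is due to the rule. If the mean and the variance are allowed to jump, the particle can be exact at a width that has nothing to do with $n$.

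\subsection{Contribution of the paper}

Assumption (A), stated in Section 2, asks for uniform ellipticity and for $2m+2$ bounded derivatives of the coefficients. Let $\rho$ be the unnormalised filter. We write $\rho_i$ and $\pi_i$ for the values of $\rho$ and $\pi$ at the correction times $i\delta$, $0\le i\le N$, and $\rho_i^n$ and $\pi_i^n$ for the approximations of Section 3.

\begin{theorem}\label{main}
Let (A) hold. Fix $r\ge0$ and $p\in[1,m)$ with $r+d/2<p$, and put $\mathcal B=L^1(\R^d)\cap H^r(\R^d)$. Conditionally on almost every observation path, the following hold for $1\le i\le N$.
\begin{itemize}
\item[(i)] The weights are positive, $\E\rho_i^n=\rho_i$, and $\sup_{n,j}\E[\omega_j^n(i\delta)^{-p}]<\infty$. The algorithm uses on average $O(n)$ point evaluations of the coefficients and their derivatives.
\item[(ii)] $\E\|\rho_i^n-\rho_i\|_{\mathcal B}^2\le C/n$ and $\E\|\pi_i^n-\pi_i\|_1^2\le C/n$.
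\item[(iii)] There is a centred Gaussian element $U_i$ of $\mathcal B$ such that, in distribution in $\mathcal B$,
$$\sqrt n(\rho_i^n-\rho_i)\to U_i,\qquad \sqrt n(\pi_i^n-\pi_i)\to\frac{U_i-U_i(\mathbf 1)\pi_i}{\rho_i(\mathbf 1)}.$$
\end{itemize}
\end{theorem}

Thus the Monte Carlo rate holds in total variation in every dimension. For smooth coefficients it also holds for any prescribed number of derivatives of the density. Behind the theorem is a property of the signal alone.

\begin{theorem}\label{spy}
Let (A) hold, let $1\le p<m$, and let $X_0$ have law $\Gamma_{v_0,\omega_0}$ with $\omega_0>0$. On an extension of the probability space there is a marked point process with the following properties. Its intensity depends only on its own past and on the current value of $X$, and it has on average $O(1+t)$ points in $[0,t]$. For every $t\ge0$, the law of $X_t$ given the points up to time $t$ is a Gaussian measure $\Gamma_{v_t,\omega_t}$, and
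$$\sup_{t\ge0}\E[\omega_t^{-p}]<\infty.$$
\end{theorem}

The method is to cancel the non-Gaussian part of the dynamics by measurements. The forward operator multiplies a Gaussian density by a certain function. We write this function, up to a constant, as a positive mixture of Gaussian likelihoods, and each likelihood triggers a Kalman update. Every update lowers the variance. When the diffusion coefficient depends on the state, this loss is of the same order as the variance supplied by the diffusion, and could exceed it. The main step, Lemma \ref{cheap}, makes the loss arbitrarily small by spreading a quadratic form over many scales.

The relation between the particle and the signal is an intertwining in the sense of \cite{RP,DF}. That point observations with Gaussian intensities preserve Gaussian laws in \emph{linear} models goes back to Rhodes and Snyder \cite{RS}. Lemma \ref{scales} is an exact, multiscale relative of the approximation of smooth densities by positive Gaussian mixtures in \cite{KRV}. The error decomposition in Section 6 is the standard one of \cite{DM}.

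\begin{remark}
Our hypotheses are stronger than those of \cite{CL2}, where ellipticity is not assumed. The constants given by the proof are very poor, and we make no claim of efficiency for moderate $n$.
\end{remark}

The paper is organised as follows. Section 2 sets up the filtering problem. Section 3 describes the approximation and explains why it must have jumps. Section 4 constructs the jump measure, Section 5 shows that one particle is exact and proves Theorem \ref{spy}, and Section 6 proves Theorem \ref{main}. In Section 7 we add linear measurements and obtain an error bound that is uniform in their noise. We conclude in Section 8, and the Appendix contains two deferred proofs.

\subsection{Notations}

\noindent$\bullet$ $\Gamma_{v,\omega}$ - the Gaussian measure with mean $v$ and covariance $\omega I$; $\gamma=\Gamma_{0,1}$. Measures are identified with their densities.\\
$\bullet$ $P_s\varphi(x)=\Gamma_{x,s}(\varphi)$ - the heat semigroup, with generator $\frac12\Delta$.\\
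$\bullet$ $\|\cdot\|_1$ - the total variation norm; $|\nu|$ - the mass of a positive measure $\nu$.\\
$\bullet$ $H^r$ - the $L^2$ Sobolev space of order $r$.\\
$\bullet$ $C_b^k$ - the bounded functions with bounded continuous derivatives up to order $k$.\\
$\bullet$ $\chi(x)=(1+|x|^2)^d$.\\
$\bullet$ $C$ - a constant that may change from line to line and never depends on $n$.

\section{The Filtering Problem and Its Pathwise Form}

The signal takes values in $\R^d$, and the model is
$$dX_t=f(X_t)dt+\sigma(X_t)dV_t,\qquad dY_t=h(X_t)dt+dW_t,$$
where $X_0$ and the Brownian motions $V$ and $W$ are independent. Put $\Sigma=\frac12\sigma\sigma^\top$, so that the signal has generator $A=\Sigma:\nabla^2+f\cdot\nabla$.

\begin{assumption}[A]
For some integer $m\ge2$, the coefficients $f,\sigma,h$ belong to $C_b^{2m+2}$. There are $\kappa,K>0$ with $2\kappa I\le\Sigma\le KI$. The initial law is $\pi_0=\mu*\Gamma_{0,\beta}$, where $\beta>0$ and $\mu$ has moments of all orders.
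\end{assumption}

Let $\tilde{\mathbb P}$ be the reference measure, under which $Y$ is a Brownian motion independent of $X$. The Kallianpur--Striebel formula \cite{BC} states that $\pi_t=\rho_t/\rho_t(\mathbf 1)$, where
\begin{equation}\label{KS}
\rho_t(\varphi)=\tilde\E\Big[\varphi(X_t)\exp\Big(\int_0^th(X_s)\cdot dY_s-\frac12\int_0^t|h(X_s)|^2ds\Big)\,\Big|\,Y\Big].
\end{equation}

We use a variant of Clark's robust form \cite{Clark}. For $t\in[(i-1)\delta,i\delta]$ put
$$\bar Y_i=\frac{Y_{i\delta}-Y_{(i-1)\delta}}{\delta},\qquad \tilde Y_t=Y_t-Y_{(i-1)\delta}-(t-(i-1)\delta)\bar Y_i,\qquad \tilde h_t=\tilde Y_t\cdot h,$$
and define $L_t=\Sigma:\nabla^2+b_t\cdot\nabla+c_t$, with
$$b_t=f-2\Sigma\nabla\tilde h_t,\qquad c_t=\nabla\tilde h_t\cdot\Sigma\nabla\tilde h_t-A\tilde h_t+\bar Y_i\cdot h-\tfrac12|h|^2 .$$
Let $Q_i$ be the Feynman--Kac kernel of $L_t$ over this interval.

\begin{lemma}\label{robust}
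Almost surely, $\rho_i=\rho_{i-1}Q_i$ for $1\le i\le N$.
\end{lemma}

The proof is in the Appendix. From now on the observation path is fixed, and constants may depend on it. We record three standard facts.
\begin{itemize}
\item The adjoint is $L_t^*=\Sigma:\nabla^2+\tilde b_t\cdot\nabla+\tilde c_t$, where $\tilde b_t=2\nabla\cdot\Sigma-b_t$ and $\tilde c_t=\nabla^2:\Sigma-\nabla\cdot b_t+c_t$ are bounded in $C_b^{2m}$.
\item For $\varphi\in C_c^\infty$, the equation $\partial_t\varphi_t+L_t\varphi_t=0$ with $\varphi_{i\delta}=\varphi$ has a $C^{1,2}$ solution with bounded derivatives, and $\varphi_{(i-1)\delta}=Q_i\varphi$.
\item $Q_i\chi^q\le C_q\chi^q$ for $q\ge0$, because the coefficients are bounded. In particular $\rho_i(\chi^q)<\infty$.
\end{itemize}

\section{Gaussian Mixtures Approximation with Jumps}

Fix $p\in[1,m)$ and one interval of the partition. The variance of a particle will grow at speed $2\theta(\omega)$ until it reaches a ceiling $\omega_*$, where
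$$\theta(\omega)=\kappa\quad\text{for }\omega<\omega_*,\qquad\theta(\omega_*)=0.$$
The part of the dynamics that this growth does not account for is the function $R=R_{t,v,\omega}$ defined by
\begin{equation}\label{Rdef}
\big(L_t^*\Gamma_{v,\omega}-2\theta\,\partial_\omega\Gamma_{v,\omega}\big)(x)=\omega^{-1}R(z)\,\Gamma_{v,\omega}(x),\qquad x=v+\sqrt\omega\,z .
\end{equation}
Integration over $x$ gives $\gamma(R)=\omega\,\Gamma_{v,\omega}(c_t)$. Writing $B(z)=\Sigma(x)-\theta I$, we have $\kappa I\le B(z)\le KI$ and
\begin{equation}\label{R}
R(z)=z\cdot B(z)z-\tr B(z)-\sqrt\omega\,\tilde b_t(x)\cdot z+\omega\,\tilde c_t(x).
\end{equation}

For $u\in\R^d$ and $\lambda>0$ let $\ell_{u,\lambda}=\Gamma_{u,1/(1+\lambda)}/\gamma$. Then
\begin{equation}\label{kalman}
\ell_{u,\lambda}(z)\,\Gamma_{v,\omega}(x)=\Gamma_{v+\sqrt\omega u,\ \omega/(1+\lambda)}(x).
\end{equation}
This is the Kalman update for a measurement of $x$ with noise variance $\omega/\lambda$. We say that a positive measure $\nu(du,d\lambda)$ \emph{represents} the function $\int\ell_{u,\lambda}\,d\nu$, and we define its \emph{loss} as
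$$\mathcal C(\nu)=\int\big((1+\lambda)^p-1\big)\,d\nu .$$

\begin{proposition}\label{jump}
There are $\omega_*\in(0,1]$ and $C<\infty$, depending only on $d,m,p,\kappa,K$ and on bounds for $\Sigma,\tilde b_t,\tilde c_t$ in $C_b^{2m}$, with the following property. For $\omega\le\omega_*$ there are positive measures $\nu=\nu_{t,v,\omega}$, measurable in $(t,v,\omega)$, such that
\begin{equation}\label{nu}
\int(\ell_{u,\lambda}-1)\,d\nu=R-\gamma(R),\qquad \mathcal C(\nu)\le\kappa,\qquad|\nu|\le C.
\end{equation}
Points of intensity $\nu$ can be generated by thinning proposals of total intensity $C$. Each proposal needs the coefficients and their derivatives at two points.
\end{proposition}

The measures are given explicitly in Section 4. The algorithm is as follows.

\textbf{Initialisation}: Take $n$ particles with weights $1$, variances $\beta$, and independent means of law $\mu$.

\textbf{Recursion}: At the start of an interval, a particle with $\omega>\omega_*$ is replaced by $(v+\sqrt{\omega-\omega_*}\,\varepsilon,\omega_*)$, where $\varepsilon\sim\gamma$. This does not change the expectation of $\Gamma_{v,\omega}$. The particles then evolve independently by three rules.
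\begin{enumerate}
\item Between jumps, $v$ is constant and $\dot\omega=2\theta(\omega)$.
\item With intensity $\omega^{-1}\nu_{t,v,\omega}(du,d\lambda)$, the pair $(v,\omega)$ jumps to $(v+\sqrt\omega\,u,\ \omega/(1+\lambda))$.
\item At the times of an independent Poisson process of rate $\Lambda=1+2\sup_t\|c_t\|_\infty$, a point $x\sim\Gamma_{v,\omega}$ is drawn and the weight $a$ is multiplied by $1+c_t(x)/\Lambda$.
\end{enumerate}
The third rule is the usual Poisson estimator; see \cite{FPRS}. At the end of the $i$th interval we put $\bar a_j^n=a_j^n/\sum_ka_k^n$ and
$$\pi_i^n=\sum_{j=1}^n\bar a_j^n\,\Gamma_{v_j^n,\omega_j^n},\qquad\xi_i^n=\xi_{i-1}^n\,\frac1n\sum_{j=1}^na_j^n,\qquad\rho_i^n=\xi_i^n\pi_i^n .$$
At time $0$ we use the same formula for $\pi_0^n$ and set $\xi_0^n=1$.

\textbf{Correction}: At each time $i\delta$, including time $0$, each of $n$ new particles chooses a parent independently with probabilities $\bar a_j^n$. It starts with weight $1$, and inherits both the mean and the variance of its parent.

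\subsection*{Discussion on the jumps and the variances}

The particles of \cite{CL1,CL2} move continuously between corrections, and their variances have a deterministic lower bound. Already in a very simple model, each of these features rules out exactness.

\begin{proposition}\label{nogo}
Let $d=1$, $\sigma=1$, $h=0$, and let $f\in C_c^\infty$ be nonzero.
\begin{itemize}
\item[(i)] There is no $\beta'>0$ such that, for all $t$ in some open interval, $\pi_t$ is a mixture of Gaussian measures with variances at least $\beta'$.
\item[(ii)] Let $(\log a_t,v_t,\log\omega_t)$ be an It\^o process with bounded continuous drift and diffusion coefficients, a deterministic initial value, and $a_0=1$. Then $\E[a_t\Gamma_{v_t,\omega_t}]=\pi_t$ cannot hold for all small $t\ge0$.
\end{itemize}
\end{proposition}

The proof is in the Appendix.

\section{Step One: The Jump Measure}

The first lemma represents any slowly varying positive function, with a loss proportional to its size.

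\begin{lemma}\label{scales}
Let $S\in C^{2m}(\R^d)$ be positive, with derivatives of polynomial growth, and suppose that $|\Delta^kS|\le S/2$ for $1\le k\le m$. Then $S$ is represented by a measure $\nu_S$ with
$$\mathcal C(\nu_S)\le2^{p+1}\Big(1+\frac m{m-p}\Big)\gamma(S).$$
\end{lemma}

\begin{proof}
For $0<s\le1$ put
$$G_*=\frac S2+\sum_{k=1}^{m-1}\frac{(-1/2)^k}{k!}\Delta^kS,\qquad G_s=\frac m2S+\frac s4\Delta S+\frac{(-1/2)^m}{(m-1)!}\Delta^mS .$$
The hypothesis gives $|G_*-S/2|\le(\sqrt e-1)S/2$ and $|G_s-mS/2|\le S/4$. Hence $0\le G_*\le S$ and $0\le G_s\le mS$. Consider
$$F(s)=P_s\Big[\sum_{k=0}^{m-1}\frac{(-s/2)^k}{k!}\Delta^kS-\frac{s^m}2S\Big].$$
On differentiation the sum telescopes, and $F'(s)=-s^{m-1}P_sG_s$. Since $F(0)=S$ and $F(1)=P_1G_*$, we obtain
$$S=P_1G_*+\int_0^1s^{m-1}P_sG_s\,ds .$$
Now $\Gamma_{y,s}(z)=\Gamma_{0,1+s}(y)\,\ell_{y/(1+s),1/s}(z)$. So $S$ is represented by the image $\nu_S$ of
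\begin{equation}\label{nuS}
\Gamma_{0,1+s}(y)\big[G_*(y)\,\delta_1(ds)+s^{m-1}G_s(y)\mathbf 1_{(0,1)}(s)\,ds\big]\,dy
\end{equation}
under the map $(y,s)\mapsto(y/(1+s),1/s)$.

As $\partial_sP_sS\le\frac14P_sS$, we have $\Gamma_{0,1+s}(S)\le e^{s/4}\gamma(S)\le2\gamma(S)$. Also $(1+1/s)^p\le2^ps^{-p}$. Integrating these bounds against \eqref{nuS} gives the estimate for the loss.
\end{proof}

This lemma alone does not suffice. The leading term $z\cdot B(z)z$ in \eqref{R} has size of order $K$, whereas the permitted loss is $\kappa$. We therefore remove most of this term first, using a function of very small loss. That function must also be bounded, because $B(z)$ may be much smaller than $B(0)$ when $z$ is large.

\begin{lemma}\label{cheap}
Let $0<\eta\le\min(1,\kappa/2)$. For each symmetric matrix $B$ with $\kappa I\le B\le KI$, put $\psi_2(z)=z\cdot Bz-2\eta|z|^2$. There is a smooth function $\Psi$, depending continuously on $B$, such that:
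\begin{itemize}
\item[(a)] $\Psi$ and its derivatives up to order $2m$ are bounded, uniformly in $B$;
\item[(b)] $\Psi(z)\le z\cdot Bz-\eta|z|^2$;
\item[(c)] $\gamma(|\Psi-\psi_2|)\le\eta$, and $|\Delta^k(\Psi-\psi_2)|\le\frac\eta{16}(1+|z|^2)$ for $1\le k\le m$;
\item[(d)] $\Psi$ plus a constant is represented by a finitely supported measure $\nu_\Psi$, of mass bounded uniformly in $B$, with $\mathcal C(\nu_\Psi)\le2^{p+2}e^K\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta_1,\dots,\zeta_d$ be the columns of $(2B)^{1/2}$. Then $\sum_k\zeta_k\zeta_k^\top=2B$ and $|\zeta_k|^2\le2K$. For an integer $J$ to be chosen, define
$$\psi(z)=\sum_{k=1}^d\Big[\cosh(\zeta_k\cdot z)\,e^{-2\eta|z|^2/d}-1\Big],\qquad\Psi(z)=\frac1J\sum_{j=1}^J4^j\psi(2^{-j}z).$$
The function $\psi$ is even, it and all its derivatives are bounded, and its second order Taylor polynomial at $0$ is $\psi_2\ge0$. This gives (a). It also gives, with $C$ independent of $B$ and $J$,
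$$\psi-\psi_2\le C,\qquad|\psi-\psi_2|\le C|z|^4,\qquad|\Delta(\psi-\psi_2)|\le C|z|^2,\qquad|\Delta^k(\psi-\psi_2)|\le C\quad(2\le k\le m).$$
Since $4^j\psi_2(2^{-j}z)=\psi_2(z)$, the first two bounds yield
$$\Psi-\psi_2\le\frac CJ\sum_{j\ge1}\min\big(4^j,4^{-j}|z|^4\big)\le\frac{8C}{3J}|z|^2 .$$
Summing $4^{-j}$ in the last three bounds yields $|\Psi-\psi_2|\le C|z|^4/J$, and $|\Delta^k(\Psi-\psi_2)|\le C(1+|z|^2)/J$ for $1\le k\le m$. So (b) and (c) hold once $J$ is large, and we fix such a $J$.

For (d), put $\lambda_j=4^{1-j}\eta/d\le1$. Up to a constant, $\Psi$ is the sum over $j$, $k$ and both signs of the functions
$$\frac{4^j}{2J}\exp\big(\pm2^{-j}\zeta_k\cdot z-\lambda_j|z|^2/2\big).$$
Completing the square shows that each of these is a multiple of some $\ell_{u,\lambda_j}$, with coefficient at most $4^je^K/(2J)$. Since $(1+\lambda_j)^p-1\le2^p\lambda_j$, the total loss is at most
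$$\sum_{j=1}^J2d\,\frac{4^je^K}{2J}\,2^p\lambda_j=2^{p+2}e^K\eta.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{jump}]
We choose $\eta$ first, then $\Psi$, and $\omega_*$ last. Take $\eta\le\min(1,\kappa/2)$ so small that
\begin{equation}\label{eta}
\Big[2^{p+2}e^K+13d\cdot2^{p+1}\Big(1+\frac m{m-p}\Big)\Big]\eta\le\kappa .
\end{equation}
Apply Lemma \ref{cheap} to $B=B(0)$, and set
$$S=R+\tr B-\Psi+9d\eta .$$
We check that $S$ satisfies the hypothesis of Lemma \ref{scales}. Define
$$\mathcal E_0=R+\tr B-z\cdot B(z)z,\qquad\mathcal E=\mathcal E_0+z\cdot(B(z)-B)z .$$
In \eqref{R}, each derivative in $z$ that falls on a coefficient brings a factor $\sqrt\omega$, and $\|B(z)-B\|\le C\sqrt\omega|z|$. Hence, for $\omega\le1$ and $1\le k\le m$,
$$|\mathcal E_0|+|\Delta^k\mathcal E|\le C\sqrt\omega\,(1+|z|^2),\qquad\gamma(|\mathcal E|)\le C\sqrt\omega .$$
We take $\omega_*$ small enough that $C\sqrt{\omega_*}\le\eta/16$ in these bounds.

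Next we claim that, after decreasing $\omega_*$,
\begin{equation}\label{margin}
z\cdot B(z)z-\Psi(z)\ge\tfrac\eta2|z|^2\qquad\text{for all }z.
\end{equation}
By (a) there is $Z$, independent of $B$, with $\Psi\le\kappa Z^2/2$. For $|z|\ge Z$ the left side of \eqref{margin} is at least $\kappa|z|^2/2$. For $|z|\le Z$ it is at least $(\eta-C\sqrt\omega Z)|z|^2$, by (b). This proves the claim. Combining it with the bound on $\mathcal E_0$, we get
$$S\ge\tfrac\eta4(1+|z|^2)+8d\eta .$$
On the other hand, $S=\mathcal E+(\psi_2-\Psi)+2\eta|z|^2+9d\eta$. So (c) gives
$$|\Delta^kS|\le\tfrac\eta8(1+|z|^2)+4d\eta\le S/2\quad(1\le k\le m),\qquad\gamma(S)\le13d\eta .$$

Lemma \ref{scales} now applies. The measure $\nu=\nu_S+\nu_\Psi$ represents $R$ plus a constant. Since $\gamma(\ell_{u,\lambda})=1$, that constant is $|\nu|-\gamma(R)$, which proves the identity in \eqref{nu}. The loss is at most $\kappa$ by \eqref{eta}, and the mass $\gamma(S)+|\nu_\Psi|$ is bounded.

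Finally, $\nu_\Psi$ has at most $2dJ$ explicit atoms, determined by $\Sigma(v)$. In \eqref{nuS}, the functions $G_*$ and $G_s$ are bounded by $C(1+|y|^2)$, and they are computed from $\Sigma(v)$ and from derivatives of the coefficients at $v+\sqrt\omega\,y$. Replacing them by this bound gives the proposal measure for thinning.
\end{proof}

\section{Step Two: Exactness of One Particle}

\begin{proposition}\label{one}
Start the recursion of the $i$th interval from $(1,v,\omega)$, with any $\omega>0$. The particle makes finitely many jumps, and its final state $(a',v',\omega')$ satisfies
\begin{gather}
\E_{v,\omega}[a'\,\Gamma_{v',\omega'}]=\Gamma_{v,\omega}Q_i,\label{exact}\\
\E_{v,\omega}[(\omega')^{-p}]\le C,\qquad\E_{v,\omega}[(a')^q]\le C_q\quad(q\in\R).\label{mom}
\end{gather}
The expected number of proposals is at most $C(1+\log^+(1/\omega))$. The constants do not depend on $(v,\omega)$.
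\end{proposition}

\begin{proof}
The initial replacement preserves the expectation of $\Gamma_{v,\omega}$, so we may assume $\omega\le\omega_*$. Shift the interval to $[0,\delta]$. The pair $(v_t,\omega_t)$ has generator
$$\mathcal L_t\Phi=2\theta\,\partial_\omega\Phi+\frac1\omega\int\Big[\Phi\Big(v+\sqrt\omega\,u,\frac\omega{1+\lambda}\Big)-\Phi(v,\omega)\Big]\nu_{t,v,\omega}(du,d\lambda).$$

\emph{No explosion.} Let $T_k$ be the first time that $\omega_t<1/k$. Before $T_k$ the jump rate is at most $Ck$. By \eqref{nu},
$$\mathcal L_t\,\omega^{-p}\le(\kappa-2p\theta)\,\omega^{-p-1}\le\kappa\,\omega_*^{-p-1}.$$
Dynkin's formula gives $k^p\,\mathbb P(T_k\le t)\le\omega^{-p}+\kappa t\,\omega_*^{-p-1}$. So there are finitely many jumps.

\emph{Inverse moments.} Fix $t_1$, write $s=\kappa(t_1-t)$, and let $\Phi=(\omega+s)^{-p}$. A jump multiplies $\Phi$ by at most $(1+\lambda\vartheta)^p$, where $\vartheta=\omega/(\omega+s)\le1$. By convexity, $(1+\lambda\vartheta)^p-1\le\vartheta((1+\lambda)^p-1)$. Hence
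$$(\partial_t+\mathcal L_t)\Phi\le(p\kappa-2p\theta+\kappa)(\omega+s)^{-p-1}.$$
The right side is nonpositive when $\omega<\omega_*$. When $\omega=\omega_*$ it equals $(p+1)\kappa(\omega_*+s)^{-p-1}$, whose integral over $t\le t_1$ is at most $2\omega_*^{-p}$. Stopping at $T_k$ and using Fatou's lemma, we obtain
\begin{equation}\label{down}
\E[\omega_{t_1}^{-p}]\le(\omega+\kappa t_1)^{-p}+2\omega_*^{-p}.
\end{equation}
This gives the first bound in \eqref{mom}. By Jensen's inequality it also gives $\E[\omega_t^{-1}]\le(\omega+\kappa t)^{-1}+2/\omega_*$. Proposals arrive at rate $C/\omega_t$, so integrating in $t$ bounds their expected number.

\emph{Weights.} The weight is a product of a Poisson number of factors in $[1/2,3/2]$, which gives the second bound in \eqref{mom}. Its conditional expectation given the path of $(v,\omega)$ is
$$\hat a_t=\exp\int_0^t\Gamma_{v_s,\omega_s}(c_s)\,ds .$$

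\emph{Exactness.} By \eqref{kalman}, \eqref{nu} and \eqref{Rdef},
$$\mathcal L_t\Gamma_{v,\omega}=2\theta\,\partial_\omega\Gamma_{v,\omega}+\omega^{-1}(R-\gamma(R))\Gamma_{v,\omega}=L_t^*\Gamma_{v,\omega}-\Gamma_{v,\omega}(c_t)\,\Gamma_{v,\omega}.$$
Let $\varphi_t$ solve the backward equation with terminal value $\varphi\in C_c^\infty$. The last display shows that $\hat a_t\Gamma_{v_t,\omega_t}(\varphi_t)$ is a local martingale. It is bounded, hence a martingale. Comparing its expectations at times $0$ and $\delta$ proves \eqref{exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spy}]
Use the construction with $L_t=A$, so that $\gamma(R)=0$ and $\omega_*$ is the same at all times. If $\omega_0>\omega_*$, one Gaussian measurement at time $0$ reduces the conditional variance to $\omega_*$. We may therefore assume $\omega_0\le\omega_*$.

Let $(v_t,\omega_t)$ follow the same flow and the same jump map as before, but let the marks $(u,\lambda)$ now arrive with intensity
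$$\omega^{-1}\,\ell_{u,\lambda}\big((X_t-v)/\sqrt\omega\big)\,\nu_{v,\omega}(du,d\lambda).$$
Before the first jump, $(v,\omega)$ is deterministic. By \eqref{nu}, the total intensity is then $k_t(X_t)$, where $k_t(x)=\omega_t^{-1}(R(z)+|\nu|)\ge0$. By \eqref{Rdef}, the density
$$\varrho_t=\exp\Big(-\int_0^t\omega_s^{-1}|\nu_{v_0,\omega_s}|\,ds\Big)\Gamma_{v_0,\omega_t}$$
solves $\partial_t\varrho=A^*\varrho-k\varrho$.

It follows that $\varrho_t$ is the law of $X_t$ restricted to the event that no jump has occurred. Indeed, by variation of constants, $\varrho_t$ differs in total variation from the law of $X_t$ killed at rate $k\wedge M$ by at most $\int_0^t\varrho_s((k_s-M)^+)\,ds$. This tends to zero as $M\to\infty$.

By \eqref{kalman}, the first jump time, its mark and the position of $X$ at that time have joint law
$$\varrho_t(\mathbf 1)\,\omega_t^{-1}\,dt\;\nu_{v_0,\omega_t}(du,d\lambda)\;\Gamma_{v_0+\sqrt{\omega_t}u,\ \omega_t/(1+\lambda)}(dx).$$
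So the time and the mark have the same law as in Section 3, and given them, $X$ has the updated Gaussian law. The strong Markov property and induction extend this to all later jumps. The process $(v_t,\omega_t)$ therefore has the law studied in Proposition \ref{one}. In particular it does not explode, and \eqref{down} gives both the moment bound and the bound on the number of points.
\end{proof}

\section{Step Three: Tightness and the Limit}

We now prove Theorem \ref{main}. Let $\mathcal F_i$ be generated by the particle system up to time $i\delta$, before the correction. Given $\mathcal F_{i-1}$, the $n$ particles at time $i\delta$ are independent and identically distributed. By \eqref{exact}, $\E[\rho_i^n\mid\mathcal F_{i-1}]=\rho_{i-1}^nQ_i$. With Lemma \ref{robust} this gives $\E\rho_i^n=\rho_i$.

The bound on the variances in part (i) is \eqref{mom}. For the cost, Jensen's inequality gives
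$$\sum_j\bar a_j^n\log^+\frac1{\omega_j^n}\le\Big(\frac1n\sum_j\frac1{a_j^n}\Big)\Big(\frac1n\sum_ja_j^n\log^+\frac1{\omega_j^n}\Big),$$
and the right side has bounded expectation by \eqref{mom} and H\"older's inequality. So each particle makes $O(1)$ proposals on average in each interval. This proves part (i).

Define $U_i^n=\sqrt n(\rho_i^n-\rho_i)$, $D_0^n=U_0^n$, and $D_i^n=\sqrt n(\rho_i^n-\rho_{i-1}^nQ_i)$ for $i\ge1$. Then
\begin{equation}\label{rec}
U_i^n=U_{i-1}^nQ_i+D_i^n .
\end{equation}

\begin{lemma}\label{mixed}
For $0\le p'<p$ and $k\ge1$ there is $q$ such that, for all $(v,\omega)$,
$$\E_{v,\omega}\big[(a')^2(\omega')^{-p'}\chi(v')^k\big]\le C\,\Gamma_{v,\omega}(\chi^q).$$
\end{lemma}

\begin{proof}
Put $\alpha=p/(p-p')$ and $q=2k\alpha$. Young's inequality, used twice, bounds the integrand by
$$(\omega')^{-p}+(a')^{4\alpha-1}+a'\chi(v')^q.$$
The first two terms are controlled by \eqref{mom}. By convexity, $\chi(v')^q\le\Gamma_{v',\omega'}(\chi^q)$. So by \eqref{exact} the third has expectation at most $\Gamma_{v,\omega}(Q_i\chi^q)\le C\,\Gamma_{v,\omega}(\chi^q)$.
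\end{proof}

\begin{lemma}\label{tight}
The map $g\mapsto gQ_i$ is bounded from $L^1$ to $\mathcal B$. For each $i$, the sequence $\{D_i^n\}_n$ is tight in $\mathcal B$ and $\sup_n\E\|D_i^n\|_{\mathcal B}^2<\infty$.
\end{lemma}

\begin{proof}
For $\omega\le1$ we have $\|\Gamma_{v,\omega}\|_{H^r}^2\le C\omega^{-r-d/2}$. Hence \eqref{exact} and \eqref{mom} give $\|\Gamma_{v,\omega}Q_i\|_{\mathcal B}\le C$, uniformly over all $v$ and all $\omega>0$. It follows that $\|(g*\Gamma_{0,\omega})Q_i\|_{\mathcal B}\le C\|g\|_1$. As $\omega\to0$ these functions converge to $gQ_i$ in $L^1$, and the first claim follows by lower semicontinuity of the norm.

Choose $r'\in(r,p-d/2)$, and let $\mathcal H$ be the Hilbert space with norm given by $\|g\|_{\mathcal H}^2=\|g\|_{H^{r'}}^2+\int\chi g^2$. It is compactly embedded in $\mathcal B$. Indeed, its bounded sets are precompact in $L^2$ by Rellich's theorem and the weight $\chi$, then in $H^r$ by interpolation, and in $L^1$ because $1/\chi$ is integrable. Moreover,
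$$\|\Gamma_{v,\omega}\|_{\mathcal H}^2\le C\omega^{-r'-d/2}\chi(v)\qquad(\omega\le1).$$
For $i\ge1$, conditional independence and Lemma \ref{mixed} give
\begin{equation}\label{Dbound}
\E\|D_i^n\|_{\mathcal H}^2\le C\,\E\big[(\xi_{i-1}^n)^2\pi_{i-1}^n(\chi^q)\big]\le C\,\E\big[(\xi_{i-1}^n)^3+\rho_{i-1}^n(\chi^{2q})\big].
\end{equation}
The first term on the right is bounded by Jensen's inequality, \eqref{mom} and induction on $i$. The second has expectation $\rho_{i-1}(\chi^{2q})<\infty$. For $i=0$ we have $\E\|D_0^n\|_{\mathcal H}^2\le C\mu(\chi)$. The remaining claims follow from the compact embedding.
\end{proof}

Part (ii) follows from \eqref{rec}, Lemma \ref{tight} and the inequality $\|\pi_i^n-\pi_i\|_1\le2\|\rho_i^n-\rho_i\|_1/\rho_i(\mathbf 1)$. In particular, $\xi_i^n\to\rho_i(\mathbf 1)$ in probability.

To identify the limit, define probability measures on pairs $(v,\omega)$ by $\mu_0=\mu\otimes\delta_\beta$ and
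$$\mu_i(G)=\frac{\int\E_{v,\omega}[a'G(v',\omega')]\,d\mu_{i-1}}{\int\E_{v,\omega}[a']\,d\mu_{i-1}} .$$
Chebyshev's inequality, \eqref{mom} and induction show that $\sum_j\bar a_j^nG(v_j^n,\omega_j^n)\to\mu_i(G)$ in probability at time $i\delta$, for every bounded measurable $G$.

Let $\varphi$ be bounded and measurable, and let $i\ge1$. Given $\mathcal F_{i-1}$, the variable $D_i^n(\varphi)$ is $\xi_{i-1}^nn^{-1/2}$ times a sum of $n$ independent, identically distributed, centred variables with bounded third absolute moments. Its conditional variance converges in probability to
$$\mathcal V_i(\varphi)=\rho_{i-1}(\mathbf 1)^2\int\E_{v,\omega}\big[(a')^2\,\Gamma_{v',\omega'}(\varphi)^2\big]\,d\mu_{i-1}-\rho_i(\varphi)^2 .$$
Its conditional characteristic function at $1$ therefore converges to the constant $e^{-\mathcal V_i(\varphi)/2}$, in probability and hence in mean. For $i=0$ the same holds with $\mathcal V_0(\varphi)$ the variance of $\Gamma_{v,\beta}(\varphi)$ under $\mu$.

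By successive conditioning, $(D_0^n(\varphi_0),\dots,D_N^n(\varphi_N))$ converges to a vector of independent centred normal variables with variances $\mathcal V_i(\varphi_i)$. Such functionals determine laws on the separable space $\mathcal B$. By Lemma \ref{tight}, $(D_i^n)_i$ thus converges in $\mathcal B^{N+1}$ to independent centred Gaussian elements $D_i$. Continuity of $Q_i$ and \eqref{rec} give $U_i^n\to U_i$ in distribution, where
$$U_0=D_0,\qquad U_i=U_{i-1}Q_i+D_i .$$
Finally, $\sqrt n(\pi_i^n-\pi_i)=(U_i^n-U_i^n(\mathbf 1)\pi_i)/\xi_i^n$, and Slutsky's lemma completes the proof of Theorem \ref{main}.\qed

\section{Precise Measurements}

Suppose that at each time $i\delta$, $i\ge1$, we also observe the first $d_1$ coordinates of the signal, with independent Gaussian noise of variance $\tau\in(0,1]$. Write $x=(x^{(1)},x^{(2)})$ for the corresponding splitting. Fix the observed values $z_i$ and put $g_i(x)=\Gamma_{z_i,\tau}(x^{(1)})$. The filter now satisfies $\rho_i=g_i\,(\rho_{i-1}Q_i)$.

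For point particles, the weights $g_i$ have relative variance of order $\tau^{-d_1/2}$. Filters that are robust to small $\tau$ are obtained in \cite{Zhu} by a reparametrisation and a bridge construction. For Gaussian particles the Kalman update is enough, and the error can be measured in total variation.

At the end of each interval we replace $a\Gamma_{v,\omega}$ by $a\,g_i\Gamma_{v,\omega}$. This is a Gaussian measure with weight $a\Gamma_{z_i,\omega+\tau}(v^{(1)})$. Its variance is $\omega^+=\omega\tau/(\omega+\tau)$ in the observed coordinates and $\omega$ in the others. After the correction, we make each particle isotropic with variance $\omega^+$, by adding Gaussian noise of variance $\omega-\omega^+$ to $v^{(2)}$. This preserves its expectation.

\begin{theorem}
Let (A) hold and let $3d/2<p<m$. Then $\E\|\pi_i^n-\pi_i\|_1^2\le C/n$, and the expected cost is at most $Cn\log(2n/\tau)$, with $C$ independent of $\tau\in(0,1]$.
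\end{theorem}

\begin{proof}
By Aronson's bounds \cite{Aronson} for uniformly parabolic operators with bounded coefficients, $Q_i$ has a density between $C^{-1}e^{-C|x-y|^2}$ and $Ce^{-|x-y|^2/C}$. The upper bound gives $Q_i(g_i\chi^q)\le C_q\chi^q$ for $q\ge0$, uniformly in $\tau$. The lower bound, integrated over the sets $\{|y^{(1)}-z_i|\le1,\ |y^{(2)}|\le1\}$, shows by induction that $\rho_i(\mathbf 1)\ge1/C$.

Define $D_i^n$ as in Section 6, from the particles before the Kalman update. Then $\E\rho_i^n=\rho_i$, and
$$\|U_i^n\|_1\le\|Q_ig_i\|_\infty\|U_{i-1}^n\|_1+\|g_iD_i^n\|_1 .$$
We have $\int g_i/\chi\le C$, and $\sup_x\chi(x)^2\Gamma_{v,\omega}(x)^2\le C\omega^{-d}\chi(v)^2$ for $\omega\le1$. The Cauchy--Schwarz inequality and Lemma \ref{mixed} therefore give
$$\E\|g_iD_i^n\|_1^2\le C\int g_i\,\chi\,\E[(D_i^n)^2]\,dx\le C\,\E\big[(\xi_{i-1}^n)^3+\rho_{i-1}^n(\chi^{2q})\big],$$
as in \eqref{Dbound}. The updated weights are at most $a(2\pi\omega)^{-d_1/2}$. Since $p>3d/2$, their third moments are bounded by \eqref{mom}, uniformly in $\tau$. So the right side is bounded, and the error estimate follows by induction and normalisation.

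For the cost, note that $1/\omega^+=1/\tau+1/\omega$, and that $\E\max_j\log(1/\omega_j^n)\le\log(Cn)$ by \eqref{mom}. Proposition \ref{one} then gives the stated bound.
\end{proof}

\section{Conclusions}

The variances in a Gaussian mixture filter need not be tied to the number of particles. With jumps, a Gaussian particle is exact for every smooth uniformly elliptic model, and the mixture converges at the Monte Carlo rate in total variation and in Sobolev norms. We do not know how large the ceiling $\omega_*$ can be made, nor whether the construction extends to degenerate state-dependent noise.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{robust}}

Under $\tilde{\mathbb P}$ the processes $X$ and $Y$ are independent, and $\tilde Y$ vanishes at both ends of each interval. Integration by parts over the $i$th interval, followed by It\^o's formula for $h(X)$, gives
$$\int h(X_t)\cdot dY_t=\int\big(\bar Y_i\cdot h-A\tilde h_t\big)(X_t)\,dt-\int\nabla\tilde h_t(X_t)\cdot\sigma(X_t)\,dV_t .$$
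Insert this in \eqref{KS} and condition on $Y$. The exponential of the last term is a Girsanov density multiplied by $\exp\int(\nabla\tilde h_t\cdot\Sigma\nabla\tilde h_t)(X_t)\,dt$. That density changes the drift of $X$ to $b_t$, and the remaining factors combine to $\exp\int c_t(X_t)\,dt$. The Markov property gives $\rho_i=\pi_0Q_1\cdots Q_i$.\qed

\subsection{Proof of Proposition \ref{nogo}}

(i) Such a mixture is the convolution of a probability measure with $\Gamma_{0,\beta'}$. Its density $p_t$ is positive on $\R$ and extends to an entire function, with
$$|p_t(x+iy)|\le(2\pi\beta')^{-1/2}e^{y^2/(2\beta')}.$$
For $s<t$ in the interval, $\bar p=\int_s^tp_r\,dr$ is therefore entire and positive on $\R$. The forward equation reads
$$p_t-p_s-\tfrac12\bar p''=-(f\bar p)' .$$
The left side is entire and vanishes on $\R$ outside the support of $f$, so it vanishes identically. Thus $f\bar p$ is constant. It has compact support, so $f=0$, a contradiction.

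(ii) Suppose the identity holds, and put $\Gamma=\Gamma_{v_0,\omega_0}=\pi_0$. For $\varphi\in C_c^\infty$, apply It\^o's formula to $a_t\Gamma_{v_t,\omega_t}(\varphi)$, take expectations, and differentiate at $t=0$. Since $\partial_\omega\Gamma=\frac12\partial_v^2\Gamma$, we find that $A^*\Gamma$ is a linear combination of $\Gamma$ and its first four derivatives. Hence $(f\Gamma)'/\Gamma$ is a polynomial. It has compact support, so it is zero, and again $f=0$.\qed

\end{document}
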